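# Label-Invariant Interpolation Alone Forces Generalization in Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label-invariant Hessian regularization trains a model on points lying between two inputs with the same label, while adding noise to the weights. We ask what the interpolation determines by itself. We study a bilinear layer with a cosine readout, which can store an arbitrary lookup table. We interpolate only between training inputs, and we impose no bound on norm, width or sharpness. For addition modulo $N$, we prove a sharp threshold at $N^{3/2}\sqrt{2\log N}$ random examples. Above it, every zero-loss model is correct on every unseen input and computes a single Fourier frequency. Below it, some zero-loss model makes an error. For vanishing error, the threshold has order $N^{3/2}$. We also determine which group operations allow zero loss on the full table: exactly the finite subgroups of $SU(2)$. The task $a^2+ab+b^2 \pmod p$ allows it for no prime $p\ge7$.

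## 1 Introduction

Networks trained on part of a modular arithmetic table often fit it long before they generalize [14]. Existing guarantees attribute the eventual generalization to a small norm or a large margin [5, 10]. Zhang, Zhang, Liu and Ré [21] shorten the delay by other means. Their method, label-invariant Hessian regularization (LIHR), replaces an input $x$ with $x+\alpha(gx-x)$, where $g$ preserves the label, and then perturbs the weights. They report that a suitable $\alpha\in(0,1)$ works better than plain augmentation, which is $\alpha=1$. Their generalization bound does not involve $\alpha$, so it leaves the role of the interior points open.

To isolate that role, we remove the weight noise. We also require $gx$ to be a training input, so that no test label is revealed and the transformation group need not be known. This leads to the following question.

*If a model is exactly invariant between same-label training inputs, what must it do on the inputs it has never seen?*

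For an unrestricted function, there is no constraint. We show that the answer changes once the two tokens interact bilinearly, although such a model can still assign any label to any input. Two inputs with the same label are opposite corners of a rectangle in the table. Interpolating between them constrains the other two corners, without specifying the label of either. When there are enough rectangles, these constraints determine every prediction.

This paper makes three contributions:

1. We find the sharp sample threshold at which interpolation alone forces perfect generalization on a cyclic group, and show that all solutions have a single frequency (Theorem 3.1).
2. We show that the label-invariant Hessian trace then removes the remaining freedom in amplitude (Proposition 3.2).
3. We classify the finite groups on which exact invariance is possible, and rule it out for the quadratic task of [21] (Section 4).

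The results concern the set of solutions. We do not analyze training dynamics or report experiments.

## 2 Our Approach

We first define the model and the interpolated loss. We then rewrite zero loss as a system of geometric constraints on random graphs.

### 2.1 Problem Setup

A task assigns a label $y(x)$ to each pair of tokens $x=(a,b)$. We call $x$ a *cell* and encode it as $(e_a,e_b)$. A *model* consists of a table of vectors $W_{ab}\in\mathbb R^d$ and pairwise distinct unit vectors $w_c\in\mathbb R^d$, one for each label. The dimension $d$, the table and the *prototypes* $w_c$ are all free. The model computes

$$h_W(u,v)=\sum_{a,b}u_av_bW_{ab}$$

and predicts $\arg\max_c\langle h_W,w_c\rangle$. Every bilinear map of learned token embeddings has this form, and interpolating embeddings is the same as interpolating one-hot vectors.

We use the cosine loss $\ell(h,c)=1-\langle h/\|h\|,w_c\rangle$, with $\ell(0,c)=1$. Throughout, we fix $\alpha\in(0,1)$ with $\alpha\ne1/2$. The last condition is needed only to construct zero-loss models.

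**Definition 2.1.** *A model is* invariant on a set $S$ of cells *if*

$$\ell\big(h_W((1-\alpha)x+\alpha x'),\,y(x)\big)=0$$

*for all $x,x'\in S$ with $y(x)=y(x')$, including $x=x'$. A cell $x$ is* aligned *if $W_x\in\mathbb R_{>0}\,w_{y(x)}$.*

Aligned cells are classified correctly. In a model invariant on $S$, all cells of $S$ are aligned.

**Example 2.2** (Invariant models)**.** Let the tokens be a finite set of unit complex numbers, quaternions or octonions that is closed under multiplication. Put $y(a,b)=W_{ab}=ab$ and $w_c=c$. If $ab=a'b'=c$, then $b=\bar ac$ and $b'=\bar a'c$. With $m=(1-\alpha)a+\alpha a'\ne0$, the interpolated feature is $m(\bar mc)=\|m\|^2c$. Hence this model is invariant on all cells.

The complex case is the *clock* $W_{ab}=e^{2\pi i(a+b)/N}$ for addition modulo $N$ [12, 22].

### 2.2 From Interpolation to Random Graphs

Let $L_c=\mathbb Rw_c$. Suppose that $(a,b),(a',b')\in S$ both have label $c$. Their interpolated feature is

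$$(1-\alpha)^2W_{ab}+\alpha^2W_{a'b'}+\alpha(1-\alpha)(W_{ab'}+W_{a'b}).$$

Invariance on $S$ therefore implies the *rectangle constraint*

$$W_{ab'}+W_{a'b}\in L_c. \tag{1}$$

At $\alpha=0$ or $\alpha=1$ this constraint disappears, and the entries outside $S$ are arbitrary.

For addition on $\mathbb Z_N$, the two cells in (1) have the same difference of coordinates. For $\delta\in\mathbb Z_N$, write $z^\delta_a=W_{a,a+\delta}$ for the entries on the $\delta$-th *diagonal*. Let $G_\delta$ be the graph on $\mathbb Z_N$ that joins $a\ne b$ when both $(a,b+\delta)$ and $(b,a+\delta)$ belong to $S$. Then (1) becomes

$$z_a^\delta+z_b^\delta\in L_{a+b+\delta}\qquad\text{for every edge }\{a,b\}\text{ of }G_\delta. \tag{2}$$

Suppose that $S$ contains each cell independently with probability $\rho$. Different edges of $G_\delta$ use disjoint pairs of cells, all off the $\delta$-th diagonal. Thus $G_\delta$ is an Erdős–Rényi graph $G(N,\rho^2)$, independent of the training cells on that diagonal. The system (2) is nonlinear, because the lines $L_c$ are also unknown.

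## 3 Generalization Guarantees for Invariant Models

We now state the main result. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 3.1.** *Consider addition on $\mathbb Z_N$. Let $S$ contain each cell independently with probability $\rho$, and put $K=\rho^2N$, so that $\mathbb E|S|=N^{3/2}\sqrt K$. Fix $\eta\in(0,1)$. Each of the following holds with high probability.*

*(i) If $K\ge(2+\eta)\log N$, then in every model invariant on $S$, in every dimension, all $N^2$ cells are aligned. Moreover,*

$$W_{ab}=r(b-a)\,A\chi(a+b) \tag{3}$$

*for a positive function $r$, an injective real-linear map $A:\mathbb C\to\mathbb R^d$, and an injective character $\chi$ of $\mathbb Z_N$.*

*(ii) If $K\le(2-\eta)\log N$, then some model invariant on $S$ misclassifies a cell.*

*(iii) If $K\to\infty$, then in every model invariant on $S$, at least $(1-\eta)N^2$ cells are aligned.*

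*(iv) If $K\to0$, then some model invariant on $S$ misclassifies at least $(1-\eta)N^2$ cells.*

The proof is in Appendix A.1. By Example 2.2, invariant models always exist. After relabeling tokens, the theorem also covers subtraction, and multiplication and division of nonzero residues modulo a prime.

The transformations $(a,b)\mapsto(a+k,b-k)$ of [21] act transitively on each label class. Zero loss along all of them therefore implies Definition 2.1, so parts (i) and (iii) also apply to the unrestricted interpolation used in LIHR.

Next, we consider the Hessian term. The label-invariant Hessian trace of [21] is, in our setting, the average of $\operatorname{Tr}\nabla_W^2\,\ell(h_W(x+\alpha(gx-x)),y(x))$ over these transformations $g$. We also average it over all cells $x$.

**Proposition 3.2.** *Let $N$ be odd and sufficiently large, and fix $d\ge2$. Consider the models that are invariant on all cells and satisfy $N^{-2}\sum_{a,b}\|W_{ab}\|^2=1$. Among them, the label-invariant Hessian trace is minimized exactly by the clocks $W_{ab}=A\chi(a+b)$, with $A$ a linear isometry and $\chi$ injective.*

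Thus interpolation determines the predictions, and flatness equalizes the amplitudes. The proof is in Appendix A.2.

**Remark 3.3.** Perfect classification persists at sufficiently small loss. Fix $d$, a number $R>0$, and a set $S$ satisfying (i). Consider models with $\|W_{ab}\|\le R$ whose interpolated features have norm at least $1/R$ and whose prototypes are at least $1/R$ apart. This class is compact, and its zero-loss members classify every cell with a strict margin. Hence so does every member whose loss is small enough. We obtain no rate for this tolerance.

## 4 Tasks That Admit Exact Invariance

Every group operation has the label-invariant transformations $(a,b)\mapsto(ag,g^{-1}b)$. Few groups, however, admit a model that is invariant along them.

**Theorem 4.1.** *Let $\Gamma$ be a finite group. The task $y(a,b)=ab$ has a model invariant on all cells if and only if $\Gamma$ is isomorphic to a subgroup of $SU(2)$.*

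These are the cyclic groups, the dicyclic groups, and the three binary polyhedral groups of orders $24$, $48$ and $120$. For example, $SL(2,5)$ has an invariant model, while $S_3$, $A_5$, $S_5$ and $\mathbb Z_3^2$ have none in any dimension.

The proof, in Appendix B, extracts a finite reflection group from the rectangle constraints. Associativity is not necessary for invariance: Example 2.2 also applies to the $240$ unit integral octonions, which form the root system $E_8$ [3].

The quadratic task of [21] has a more direct obstruction.

**Proposition 4.2.** *For a prime $p\ge7$, the task $Q(a,b)=a^2+ab+b^2\pmod p$ has no model invariant on all cells.*

*Proof.* Apply (1) to $(a,b)$ and $(-a,-b)$. The other two corners are aligned and both have label $Q(a,-b)$. Hence $w_{Q(a,-b)}\in L_{Q(a,b)}$. Taking $(a,b)=(1,2)$ and $(1,-3)$ puts $w_3,w_7,w_{13}$ on one line. These three labels are distinct modulo $p$, but a line contains only two unit vectors. ∎

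## 5 Related Work

**Generalization on modular arithmetic.** Mohamadi et al. [10] prove that permutation-equivariant kernel methods need a constant fraction of the addition table. They also show that quadratic networks with large normalized margin achieve small classification error from $\tilde O(N^{5/3})$ examples. Gu et al. [5] prove that all minimum-norm ReLU interpolators generalize on abelian groups when a fixed fraction of the table is observed. Theorem 3.1 concerns a different architecture. It needs no norm or margin condition, gives zero test error, and has a matching lower bound including the constant. The lower bound is for invariant models, not for all learners.

**Fourier features and normalization.** Fourier circuits were identified in [12, 22]. An amplitude depending on $b-a$, as in (3), also appears in the "pizza" circuit of [22]. Morwani et al. [11] derive Fourier features from margin maximization, and Huh et al. [7] derive group representations from a sensitivity objective. Tan et al. [16] obtain a single frequency in a planar model with equal amplitudes. In Theorem 3.1, planarity is a conclusion and the amplitudes are unrestricted. Normalized features with cosine readouts are studied experimentally in [6, 19].

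**Interpolation.** LIHR is a variant of mixup [20]. Chidambaram et al. [2] describe mixup-optimal classifiers, and Verma et al. [18] show that mixing hidden states flattens class representations. To our knowledge, same-label interpolation was not previously known to determine the labels of unseen table entries.

**Geometry and functional equations.** With all edges present and all points in suitable position, (2) describes a dual 3-net with one component on a line. Blokhuis et al. [1] show that the other two components then lie on a conic. Solymosi [15] finds conics in related dense configurations. Our Lemma A.3 is a stability statement in this spirit, with a direct proof. The passage from sparse to dense constraints uses the symmetrization method of [17] with sign-pattern counting, which also appears in [5].

Davison [4] proves that solutions of d'Alembert's equation $f(xt)+f(xt^{-1})=2f(x)f(t)$ on compact groups come from $SU(2)$. This is the closest antecedent of Theorem 4.1, where the multiplier may depend arbitrarily on both $x$ and $t$. Finite subsets of the two-sphere closed under point reflections are classified in [13].

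## 6 Conclusion

For bilinear models with a cosine readout, invariance between same-label training inputs is enough to force generalization on cyclic groups. It does so at a sharp threshold, and among finite groups it is attainable only inside $SU(2)$. Three questions remain open. Does gradient descent find an invariant model near the threshold? Can the tolerance in Remark 3.3 be made polynomial in $1/N$? Does the threshold persist for general quadratic networks, where interpolation also creates interactions between two tokens in the same position?

## References

[1] A. Blokhuis, G. Korchmáros, and F. Mazzocca (2009). "On the structure of 3-nets embedded in a projective plane". arXiv:0911.4100.

[2] M. Chidambaram, X. Wang, Y. Hu, C. Wu, and R. Ge (2022). "Towards understanding the data dependency of mixup-style training". In: *ICLR*.

[3] H. S. M. Coxeter (1946). "Integral Cayley numbers". In: *Duke Mathematical Journal* 13.

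[4] T. M. K. Davison (2008). "D'Alembert's functional equation on topological groups". In: *Aequationes Mathematicae* 76.

[5] Z. Gu, L. Zhao, T. Ma, H. Zhang, W. Su, Y. Cao, and Y. Hu (2026). "Mapping the solution-set structure of grokking on Latin squares". arXiv:2610.35036.

[6] Z. A. Hampton, W. Khan, and B. Khan (2026). "Dissecting geometric constraints in grokking: Interaction-dependent acceleration in modular arithmetic". arXiv:2611.03156.

[7] D. Huh, L. Horesh, and H. Jeong (2025). "Functional compression as Occam's razor: Algebraic complexity from sensitivity minimization". arXiv:2511.23152.

[8] S. Janson, T. Łuczak, and A. Ruciński (2000). *Random Graphs*. Wiley.

[9] J. Matoušek (2002). *Lectures on Discrete Geometry*. Springer.

[10] M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland (2024). "Why do you grok? A theoretical analysis of grokking modular addition". In: *ICML*.

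[11] D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade (2024). "Feature emergence via margin maximization: Case studies in algebraic tasks". In: *ICLR*.

[12] N. Nanda, L. Chan, T. Lieberum, J. Smith, and J. Steinhardt (2023). "Progress measures for grokking via mechanistic interpretability". In: *ICLR*.

[13] N. Özdemir and H. Azcan (2010). "Finite subquandles of sphere". In: *Turkish Journal of Mathematics* 34.

[14] A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra (2022). "Grokking: Generalization beyond overfitting on small algorithmic datasets". arXiv:2201.02177.

[15] J. Solymosi (2022). "On the structure of pointsets with many collinear triples". arXiv:2206.00889.

[16] H. Tan, K. Gai, and S. Zhang (2026). "Beyond neural collapse: Task-intrinsic geometry governs neural representations in modular arithmetic". arXiv:2606.08985.

[17] V. N. Vapnik and A. Ya. Chervonenkis (1971). "On the uniform convergence of relative frequencies of events to their probabilities". In: *Theory of Probability and Its Applications* 16.

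[18] V. Verma et al. (2019). "Manifold mixup: Better representations by interpolating hidden states". In: *ICML*.

[19] A. Yıldırım (2026). "The geometric inductive bias of grokking: Bypassing phase transitions via architectural topology". arXiv:2603.05228.

[20] H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz (2018). "mixup: Beyond empirical risk minimization". In: *ICLR*.

[21] H. R. Zhang, Z. Zhang, J. W. Liu, and C. Ré. "Label-invariant Hessian regularization mitigates grokking in mathematical reasoning".

[22] Z. Zhong, Z. Liu, M. Tegmark, and J. Andreas (2023). "The clock and the pizza: Two stories in mechanistic explanation of neural networks". In: *NeurIPS*.

## A Omitted Materials from Section 3

### A.1 Complete Proofs

**Proof sketch.** A generic projection reduces the problem to the plane, where the system (2) for one diagonal has only $4N$ unknowns. Because there are so few unknowns, constraints on a random graph extend to almost all pairs. A linear algebra argument then shows that almost all entries of the diagonal lie on an affinely regular polygon. Expansion of the graph removes the exceptions, and the training cells fix the signs.

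We identify $\mathbb R^2$ with $\mathbb C$, write $[x,y]$ for the determinant, and put $q=\rho^2=K/N$. For $|\zeta|=1$, let $\Lambda(\zeta)=\{v:v=\zeta\bar v\}$, the line spanned by a square root of $\zeta$. Every character $\psi$ of $\mathbb Z_N$ satisfies

$$\psi(a)+\psi(b)\in\Lambda(\psi(a+b)). \tag{4}$$

A family $L=(L_c)_{c\in\mathbb Z_N}$ of lines through the origin is *admissible* if no line occurs more than twice. Distinct prototypes give an admissible family. Given $L$ and $z:\mathbb Z_N\to\mathbb C$, a pair $(a,b)$ is *good* if $z_a+z_b\in L_{a+b}$.

We use the standard bound on sign patterns.

**Theorem A.1** ([9, Theorem 6.2.1])**.** *For $M\ge k\ge2$, any $M$ real polynomials of degree at most $D$ in $k$ variables realize at most $(50DM/k)^k$ sign patterns in $\{-,0,+\}^M$.*

**Lemma A.2.** *For every $\varepsilon>0$ and all sufficiently large $K$ and $N$, the graph $G\sim G(N,q)$ has the following property with probability at least $1-e^{-N}$. For every $(z,L)$ for which all edges of $G$ are good, all but $\varepsilon N^2$ ordered pairs are good.*

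*Proof.* Let $\pi$ be the failure probability, and let $G'$ be an independent copy of $G$. If $G$ fails, fix a witness $(z,L)$. It has at least $\varepsilon N^2/3$ bad unordered pairs of distinct vertices. With probability at least $1/2$, the graph $G'$ contains at least $\varepsilon KN/6$ of them.

By Chernoff's inequality, $H=G\cup G'$ has at most $2KN$ edges except with probability $e^{-KN/3}$. Condition on such an $H$. If $w_c$ spans $L_c$, a pair is good exactly when the quadratic polynomial $[z_a+z_b,w_{a+b}]$ vanishes. By Theorem A.1, there are at most $(50K)^{4N}$ possible sets of bad edges of $H$. Each edge of $H$ belongs to $G$ independently with probability at least $1/2$. Therefore

$$\pi/2\le e^{-KN/3}+(50K)^{4N}2^{-\varepsilon KN/6}.$$

The right side is at most $e^{-N}/2$ for large $K$. ∎

For an invertible real-linear map $A$ of $\mathbb C$ and a character $\psi$, define the exceptional sets

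$$U=\{a:z_a\ne A\psi(a)\},\qquad B=\{c:L_c\ne A\Lambda(\psi(c))\}. \tag{5}$$

The next lemma is proved in Section A.1.2.

**Lemma A.3.** *For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds for large $N$. Suppose that $L$ is admissible and all but $\varepsilon N^2$ ordered pairs are good. Then either $z$ has at most $\gamma N$ nonzero entries, or there are $A$ and $\psi$ with $|\ker\psi|\le2$ for which $|U|,|B|\le\gamma N$ in (5).*

It remains to control the exceptional sets. For a graph $G$ on $\mathbb Z_N$, call a pair of subsets $(U,B)$ *loose* if both of the following hold:

- each $a\in U$ has at most two neighbors $b\notin U$ with $a+b\notin B$;
- for each $c\in B$, at most two edges $\{a,b\}$ disjoint from $U$ have $a+b=c$.

The componentwise union of loose pairs is loose.

**Claim A.4.** *Suppose that $L$ is admissible and every edge of $G$ is good. Then $(\{a:z_a\ne0\},\varnothing)$ is loose. If $|\ker\psi|\le2$, the pair (5) is also loose.*

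*Proof.* If $z_a\ne0$ and a neighbor $b$ has $z_b=0$, then $L_{a+b}=\mathbb Rz_a$. By admissibility, this holds for at most two values of $b$.

Now consider (5). If $a\in U$ has a neighbor $b\notin U$ with $a+b\notin B$, then (4) gives $0\ne z_a-A\psi(a)\in L_{a+b}$. Again there are at most two such $b$.

If an edge $\{a,b\}$ disjoint from $U$ has sum $c\in B$, then $A(\psi(a)+\psi(b))$ lies on two different lines, so it is zero. Both endpoints then solve $\psi(x)^2=-\psi(c)$. This equation has at most four solutions, which give at most two edges. ∎

Fix $\beta\in(0,0.01)$. The *size* of a pair is $|U|+|B|$, and a pair is *small* if its size is at most $\beta N$.

**Lemma A.5.** *The following hold with high probability.*

*(a) If $K\to\infty$, then for every $\delta$ the union of all small loose pairs of $G_\delta$ is small.*

*(b) If $K\ge(2+\eta)\log N$ and $(1/2-3\beta)(2+\eta)>1$, then $G_0$ has no nonempty small loose pair, and no $G_\delta$ has a nonempty small loose pair with $B=\varnothing$.*

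*Proof.* Fix a pair of size at most $2\beta N$. The condition for $a\in U$ tests at least $(1-2\beta)N$ potential edges. The condition for $c\in B$ tests at least $N/2-1-2\beta N$. All these sets of potential edges are disjoint. For $2\le M\le N$ we have

$$\Pr(\mathrm{Bin}(M,q)\le2)\le(1+K)^2e^{-q(M-2)}.$$

Hence, for large $N$, the pair is loose with probability at most $p_1^{|U|}p_2^{|B|}$, where

$$p_1=(1+K)^2e^{-(1-3\beta)K},\qquad p_2=(1+K)^2e^{-(1/2-3\beta)K}.$$

If $K\to\infty$, some $G_\delta$ has a loose pair of size in $(\beta N,2\beta N]$ with probability at most $N4^Np_2^{\beta N}=o(1)$. Otherwise the union of any two small loose pairs is small, and (a) follows by induction.

In (b), we have $N^2p_1\to0$ and $Np_2\to0$. The expected numbers of the two kinds of pairs are at most $(1+p_1)^N(1+p_2)^N-1$ and $N((1+p_1)^N-1)$. Both tend to zero. ∎

#### A.1.1 Proof of Theorem 3.1

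Steps 1–5 prove (i) and (iii), so there $K\to\infty$. All probabilistic events used depend only on $S$. The conclusions therefore hold for all models simultaneously.

**Step 1: Reduction to the plane.** Given an invariant model, consider the finite list of vectors

$$w_c,\qquad W_x,\qquad W_x+W_{x'},\qquad W_x+W_{x'}-2\cos(2\pi j/N)W_{x''},$$

over all labels $c$, cells $x,x',x''$ and integers $j$. A generic linear map $P:\mathbb R^d\to\mathbb R^2$ is injective on the span of any two of them. The table $PW$, with prototypes $Pw_c/\|Pw_c\|$, is then an invariant model with the same aligned cells. We work with this planar model until Step 5.

**Step 2: Each diagonal is close to a polygon.** Let $U_\delta$ be the first component of the union in Lemma A.5(a). It depends only on $G_\delta$, so it is independent of the training cells on the $\delta$-th diagonal. Since $\rho N\ge\sqrt N$, Chernoff's inequality and a union bound give the following with high probability. For every $\delta$, at most $2\beta\rho N$ training cells $(a,a+\delta)$ have $a\in U_\delta$, and at least one has $a\notin U_\delta$.

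By (2), we may apply Lemmas A.2 and A.3, with $\gamma=\beta/2$, to each $z^\delta$ and the lines $(L_{c+\delta})_c$. In the first alternative of Lemma A.3, Claim A.4 would place the support of $z^\delta$ inside $U_\delta$. This is impossible, since training entries are nonzero. We therefore obtain $A_\delta$ and $\psi_\delta$ whose exceptional pair (5) is small and loose. In particular,

$$W_{a,a+\delta}=A_\delta\psi_\delta(a)\qquad\text{for all }a\notin U_\delta. \tag{6}$$

**Step 3: Proof of (iii).** Put $W^*_{a,a+\delta}=A_\delta\psi_\delta(a)$, and let $E$ be the set of cells $x$ with $W^*_x\notin\mathbb R_{>0}w_{y(x)}$. Training cells are aligned for $W$, so (6) gives $|E\cap S|\le2\beta\rho N^2$.

There are at most $N^N$ choices of the characters. For each choice, $E$ is determined by the signs of $[W_x^*,w_{y(x)}]$ and $\langle W_x^*,w_{y(x)}\rangle$. These are $2N^2$ quadratic polynomials in the $6N$ coordinates of the $A_\delta$ and the $w_c$. By Theorem A.1, $E$ belongs to a deterministic family of $e^{O(N\log N)}$ sets.

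A fixed set of at least $5\beta N^2$ cells contains at most $2\beta\rho N^2$ training cells with probability at most $e^{-5\beta\rho N^2/8}$. Since $\rho N^2\ge N^{3/2}$, a union bound gives $|E|<5\beta N^2$ with high probability. By (6), at most $6\beta N^2$ cells are not aligned for $W$. Taking $\beta\le\eta/6$ proves (iii).

**Step 4: All cells are aligned in (i).** Choose $\beta$ as in Lemma A.5(b). The exceptional pair of diagonal $0$ is then empty. After applying $A_0^{-1}$ and renormalizing the prototypes, we have $L_c=\Lambda(\psi(c))$ for all $c$, where $\psi=\psi_0$.

Fix $\delta$, and write $\varphi=\psi_\delta$ and $A_\delta v=\kappa v+\kappa'\bar v$. For large $N$, the characters $\psi$, $\psi^2$ and $\varphi$ are nontrivial. We may assume that $\psi\varphi$ is nontrivial too, since otherwise we can conjugate $\varphi$ and exchange $\kappa$ with $\kappa'$.

For all but $\beta N$ values of $c$, we have $A_\delta\Lambda(\varphi(c))=\Lambda(\psi(c+\delta))$. Take $v$ with $v^2=\varphi(c)$, and multiply the equation $A_\delta v=\psi(c+\delta)\overline{A_\delta v}$ by $v$. This gives

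$$\kappa\varphi(c)+\kappa'=\psi(\delta)\big(\bar\kappa\,\psi(c)+\bar\kappa'\,\psi(c)\varphi(c)\big).$$

The relation involves at most four characters and holds at some four consecutive values of $c$. By the Vandermonde determinant, the coefficients of each character agree on the two sides. The trivial character gives $\kappa'=0$. Then $\varphi=\psi$ and $0\ne\kappa\in\Lambda(\psi(\delta))$.

Consequently $A_\delta\Lambda(\psi(c))=L_{c+\delta}$ for every $c$. The exceptional pair of diagonal $\delta$ has $B=\varnothing$, so it is empty by Lemma A.5(b). Writing $\kappa_\delta$ for $\kappa$, we conclude that

$$W_{a,a+\delta}=\kappa_\delta\psi(a)\in L_{2a+\delta}\setminus\{0\}\qquad\text{for all }a,\delta. \tag{7}$$

It remains to determine the signs. The cells $(a,a+\delta)$ and $(a-k,a+\delta+k)$ have the same label. By (7), the ratio of their entries is the real number

$$\tau(\delta,k)=\kappa_{\delta+2k}\,\psi(-k)/\kappa_\delta,$$

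which does not depend on $a$. It is positive if both cells lie in $S$ for at least one $a$.

When $2k\ne0$, these $N$ pairs of cells are disjoint. The probability that none lies in $S$ is at most $e^{-K}\le N^{-2-\eta}$, so we can take a union bound over $(\delta,k)$. When $k=N/2$, the ratio is $\psi(N/2)$ for every $\delta$, and it suffices that one of $N^2/2$ disjoint pairs lies in $S$.

Thus, with high probability, all the ratios are positive. Also with high probability, every label has a training cell. Hence all cells are aligned.

**Step 5: The form (3).** If $N$ is even, Step 4 gives $\psi(N/2)=1$. For either parity, therefore, $\psi=\chi^2$ for some character $\chi$. By (7), $W_{ab}=r(b-a)\chi(a+b)$, where $r(\delta)=\kappa_\delta\chi(-\delta)$ is real.

Since $r(\delta+2k)/r(\delta)>0$, the sign of $r(\delta)$ is either constant or, for even $N$, equal to $\pm(-1)^\delta$. As $b-a$ and $a+b$ have the same parity, we can absorb this sign into $\chi$ and the linear map. The prototypes are distinct, so $\chi$ is injective.

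Finally, return to $\mathbb R^d$ and let $z_a=W_{aa}$. The map $P$ annihilates $z_{a+1}+z_{a-1}-2\operatorname{Re}\psi(1)\,z_a$. This vector is on the list in Step 1, so it is zero. The $z_a$ therefore span a plane $\Pi$, on which $P$ is bijective.

For each $c$, choose $a$ with $\psi(a)+\psi(c-a)\ne0$. Then $P(z_a+z_{c-a})$ is a nonzero multiple of $Pw_c$, and the choice of $P$ gives $w_c\in\Pi$. Since all cells are aligned, all entries of $W$ lie in $\Pi$. Applying $(P|_\Pi)^{-1}$ proves (3).

**Step 6: Proof of (ii) and (iv).** For $x=(a,b)$, let $M_x$ consist of the $N-1$ disjoint pairs of cells $\{(a,b+k),(a+k,b)\}$ with $k\ne0$. Call $x$ *free* if $x\notin S$ and no pair of $M_x$ lies in $S$.

The entry at a free cell appears in none of the features in Definition 2.1. Starting from the clock, we may therefore replace it by a wrong prototype at every free cell and keep invariance. A cell is free with probability $(1-\rho)(1-q)^{N-1}$. If $K\to0$, this tends to one, and Markov's inequality proves (iv).

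For (ii), the existence of a free cell is a decreasing event, so we may take $K=(2-\eta)\log N$. A cell is then free with probability $(1+o(1))e^{-K}$. The number $X$ of free cells has $\mathbb EX=(1+o(1))N^\eta$.

For $x\ne x'$, the matchings $M_x$ and $M_{x'}$ share at most one pair, since two opposite corners determine a rectangle. Their union has at least $2N-3$ pairs, with at most $2N$ intersections among them.

Janson's inequality [8, Section 2.2] bounds the probability that none of these pairs lies in $S$ by $e^{-\mu+\Delta}$. Here $\mu\ge(2N-3)q$ is the expected number of pairs in $S$, and $\Delta\le2N\rho^3=o(1)$ is the expected number of intersections among the pairs in $S$. Thus both cells are free with probability at most $(1+o(1))e^{-2K}$. It follows that $\operatorname{Var}X=o((\mathbb EX)^2)$, and Chebyshev's inequality proves (ii). ∎

#### A.1.2 Proof of Lemma A.3

Suppose the lemma fails for some $\gamma$, and take counterexamples with $N\to\infty$ and $\varepsilon\to0$. Below, "almost all" means all but a fraction $o(1)$, uniformly in the shifts $s$ and $s'$.

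If $z_a\ne0$, at most two indices $b$ with $z_b=0$ form a good pair with $a$. More than $\gamma N$ entries are nonzero, so only $o(N)$ are zero. For $v\ne0$, there are at most $2N$ good pairs with $z_a=z_b=v$, since they require $L_{a+b}=\mathbb Rv$. Hence

$$\text{each value of }z\text{ is taken at most }o(N)\text{ times.} \tag{8}$$

Moreover, for every $s$ and almost all $(a,b)$, both $z_a+z_{b+s}$ and $z_b+z_{a+s}$ lie in $L_{a+b+s}$. For these pairs,

$$[z_a+z_{b+s},\,z_b+z_{a+s}]=0. \tag{9}$$

**No affine line contains $0.9N$ entries.** Suppose that a line contains $z_a$ for all $a\in X$, where $|X|\ge0.9N$.

If the line passes through the origin, then a good pair in $X^2$ either has $z_b=-z_a$ or has $L_{a+b}$ equal to this line. By (8) and admissibility, there are only $o(N^2)$ such pairs, a contradiction.

Otherwise, choose linear coordinates with $z_a=(1,t_a)$ for $a\in X$. For $a,b\in X\cap(X-s)$, equation (9) says that $t_{a+s}-t_a=t_{b+s}-t_b$. Fixing a typical $b$, we obtain a number $\theta(s)$ and a set $Y_s\subseteq X\cap(X-s)$ of size at least $0.7N$ on which $t_{a+s}-t_a=\theta(s)$.

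The sets $Y_s$, $Y_{s'}-s$ and $Y_{s+s'}$ have a common element, so $\theta(s+s')=\theta(s)+\theta(s')$. A homomorphism from $\mathbb Z_N$ to $\mathbb R$ is zero. Thus $z_{a+s}=z_a$ for at least $0.7N^2$ pairs $(a,s)$, contradicting (8).

**Every shift is given by an affine map.** Fix $s$, and define

$$V_a=(z_a,\ z_{a+s},\ 1,\ [z_a,z_{a+s}])\in\mathbb R^6.$$

Equip $\mathbb R^6$ with the nondegenerate alternating form

$$\Omega\big((x,y,m,f),(x',y',m',f')\big)=[x,x']-[y,y']+fm'-mf'.$$

Expanding the determinant shows that (9) is the equation $\Omega(V_a,V_b)=0$.

Choose $a_1,a_2,a_3$ independently and uniformly. By (8) and the preceding step, the points $z_{a_i}$ are affinely independent with probability at least $0.1-o(1)$. With probability $1-o(1)$, the $V_{a_i}$ are pairwise $\Omega$-orthogonal, and each is orthogonal to almost all $V_b$. Fix a triple with all these properties.

The three vectors $V_{a_i}$ span an isotropic subspace of dimension three, which equals its own orthogonal complement. Almost all $V_b$ are therefore linear combinations of them. The coordinate $1$ shows that the coefficients sum to one. If $T_s$ is the affine map sending each $z_{a_i}$ to $z_{a_i+s}$, we obtain

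$$z_{b+s}=T_sz_b\qquad\text{for almost all }b.$$

**The entries lie on a polygon.** The maps $T_sT_{s'}$ and $T_{s+s'}$ agree at almost all $z_b$. These points are not collinear, so the maps are equal. Likewise $T_0$ is the identity. Thus $\mathbb Z_N$ acts affinely on the plane.

This action fixes the barycenter $m$ of an orbit, and its linear part preserves an averaged inner product. So $T_1$ is conjugate to a rotation or a reflection fixing $m$. By averaging, there is $b_0$ such that $z_{b_0+s}=T_sz_{b_0}$ for almost all $s$. By (8), $T_1$ is a rotation and $z_{b_0}\ne m$. Consequently

$$z_a=m+A\psi(a)\qquad\text{for almost all }a,$$

where $A$ is invertible and $\psi$ is a character. Again by (8), $|\ker\psi|=o(N)$.

**The polygon is centered at the origin.** For almost all $c$, almost all $a$ satisfy

$$2m+A\big(\psi(a)+\psi(c-a)\big)\in L_c.$$

For fixed $c$, any given value of $\psi(a)+\psi(c-a)$ imposes a quadratic equation on $\psi(a)$. It is therefore attained at most $2|\ker\psi|=o(N)$ times, and two different values must occur. Subtracting them and using (4), we get $L_c=A\Lambda(\psi(c))$, and then $m\in L_c$.

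This holds for almost all $c$, so admissibility gives $m=0$. The line $A\Lambda(\psi(c))$ is constant on each coset of $\ker\psi$, so admissibility also gives $(1-o(1))N\le2N/|\ker\psi|$. Hence $|\ker\psi|\le2$ for large $N$. The second alternative of the lemma holds, a contradiction. ∎

### A.2 Proof of Proposition 3.2

Theorem 3.1(i) with $\rho=1$ gives the form (3). The loss equals $\frac12\|h/\|h\|-w_c\|^2$. At zero loss, its Hessian trace is therefore the squared Frobenius norm of the Jacobian of $h/\|h\|$ with respect to $W$. At an input $(u,v)$, this is

$$(d-1)\|u\|^2\|v\|^2/\|h\|^2.$$

For the transformation $(a,b)\mapsto(a+k,b-k)$, the factor $s_k=\|u\|^2\|v\|^2$ depends only on whether $k=0$. With $\delta=b-a$ and $c=a+b$, the interpolated feature is

$$h=\Big((1-\alpha)^2r(\delta)+\alpha^2r(\delta-2k)+2\alpha(1-\alpha)\operatorname{Re}\chi(k)\,r(\delta-k)\Big)A\chi(c).$$

The scalar factor is positive by invariance. Since $N$ is odd, $\delta$ and $c$ are independent for a uniform cell. Putting $\mu_k=|1-\alpha+\alpha\chi(k)|^2$, we get $\mathbb E\|h\|=\mu_k\,\mathbb E\|W_{ab}\|\le\mu_k$. By Jensen's inequality, the averaged trace is at least

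$$\frac{d-1}{N}\sum_k s_k\,\mu_k^{-2}.$$

This value is the same for all injective $\chi$, and the clocks attain it. Equality for $k=0$ requires $\|W_{ab}\|=1$ for all cells. Then $r$ and $\|A\chi(c)\|$ are both constant, so $rA$ is an isometry. ∎

## B Omitted Materials from Section 4

**Proof of Theorem 4.1.** The group $SU(2)$ is the group of unit quaternions, so Example 2.2 proves sufficiency. For necessity, take a model invariant on all cells. We construct a reflection group from it, deduce that centralizers are cyclic, and finish with Frobenius's theorem on real division algebras.

**Step 1: Averaging over each label.** Put $z_c=\sum_{ab=c}W_{ab}\in\mathbb R_{>0}w_c$ and $\sigma_c(x)=cx^{-1}c$. Direct calculation gives

$$\sigma_c^2=\mathrm{id},\qquad \sigma_c(c)=c,\qquad \sigma_g\sigma_c=\sigma_{\sigma_g(c)}\sigma_g.$$

The map $(a,b)\mapsto(cb^{-1},a^{-1}c)$ is a bijection from the cells with label $x$ to those with label $\sigma_c(x)$. The other two corners of each resulting rectangle have label $c$. Summing (1), we obtain unique real numbers $\lambda(c,x)$ with

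$$z_x+z_{\sigma_c(x)}=\lambda(c,x)\,z_c. \tag{10}$$

Let $Z=\{t\in\Gamma:t^2=1\}$. For $t\in Z$ we have $\sigma_c(ct)=ct$, so (10) gives $z_{ct}\in\mathbb Rz_c$. A line contains at most two of the $z_x$. Hence $|Z|\le2$, and $Z$ is a central subgroup.

Conversely, suppose that $z_c\in\mathbb Rz_g$ with $c\ne g$. By (10), $z_{\sigma_g(c)}$ lies on the same line. Since $\sigma_g(c)\ne g$, we get $\sigma_g(c)=c$. Thus $c\in gZ$ and $\sigma_c=\sigma_g$.

**Step 2: A reflection group.** We claim that

$$\lambda(\sigma_g(c),\sigma_g(x))=\lambda(c,x).$$

If $z_c\in\mathbb Rz_g$, then $\sigma_g=\sigma_c$, and the claim is immediate from (10). Otherwise, work modulo $\mathbb Rz_g$, where $z_{\sigma_g(y)}\equiv-z_y$ for every $y$. Equation (10) for the pair $(\sigma_g(c),\sigma_g(x))$ becomes $\lambda(c,x)z_c\equiv\lambda(\sigma_g(c),\sigma_g(x))z_c$. Since $z_c\not\equiv0$, the claim follows.

Let $V$ be the real vector space with generators $v_x$, for $x\in\Gamma$, and relations $v_x+v_{\sigma_c(x)}=\lambda(c,x)v_c$. The assignment $v_x\mapsto z_x$ extends linearly, so the $v_x$ are nonzero and lie on distinct rays. By the claim, each $\sigma_g$ permutes the relations and so acts linearly on $V$.

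These maps generate a finite group. Choose an inner product that it preserves, and put $u_x=v_x/\|v_x\|$. The isometry $\sigma_c$ fixes $u_c$ and acts as $-1$ modulo $\mathbb Ru_c$. Therefore

$$u_{\sigma_c(x)}=2\langle u_c,u_x\rangle u_c-u_x. \tag{11}$$

Since $\sigma_{ct^j}(ct^{j-1})=ct^{j+1}$, equation (11) has the following consequence.

**(P)** *The points $u_{ct^j}$ advance around a great circle by a constant angle $2\pi k/\operatorname{ord}(t)$, where $k$ is coprime to $\operatorname{ord}(t)$. If $t\ne1$, they sum to zero over a period.*

Coprimality holds because the $u_x$ are distinct. The integer $k$ may depend on $c$.

**Step 3: Centralizers and normalizers.** For $t\notin Z$, the space $\Pi_t=\operatorname{span}(u_1,u_t)$ is a plane by Step 1. Let $C_t=\{x:u_x\in\Pi_t\}$.

By (11), the points $u_x$ with $x\in C_t$ form a finite subset of a circle that is closed under reflection about each of its members. They are equally spaced, since otherwise reflecting a smaller gap would place a point inside an adjacent larger gap. If $u_s$ is adjacent to $u_1$, then (P) gives $C_t=\langle s\rangle$.

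The isometry $\sigma_t\sigma_1$ sends $u_x$ to $u_{txt}$ and is the identity on $\Pi_t^\perp$. Suppose that $x^{-1}tx\in\langle t\rangle\setminus\{t^{-1}\}$. Then $t^jxt^j=xf^j$, where $f=x^{-1}txt\ne1$. The vectors $u_{xf^j}$ all have the same component in $\Pi_t^\perp$, and they sum to zero by (P). Hence $x\in C_t$.

In particular, the centralizer of $t$ is the cyclic group $C_t$. If $t'\in C_t\setminus Z$, the cyclic groups $C_t$ and $C_{t'}$ contain each other. Distinct groups $C_t$ therefore meet exactly in $Z$.

Applying the same argument to a generator of $C_t$ shows that any element of its normalizer either lies in $C_t$ or inverts it. Thus $C_t$ has index at most two in its normalizer, and

$$C_t\text{ has at least }|\Gamma|/(2|C_t|)\text{ conjugates.} \tag{12}$$

**Step 4: Angles.** Put $\omega(c,t)=\langle u_c,u_{ct}\rangle$. If $\operatorname{ord}(t)\in\{1,2,3,4,6\}$, then (P) shows that $\omega(c,t)$ is independent of $c$.

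For any other $t$, applying (P) to a generator of $C_t$ gives $\omega(cy,t)=\omega(c,t)$ for $y\in C_t$. Next, compose the isometries $x\mapsto fxf$ for $f=h$, $g$ and $(hg)^{-1}$, in this order. The result is left multiplication by $g^{-1}h^{-1}gh$. Hence $\omega(kc,t)=\omega(c,t)$ for every $k$ in the commutator subgroup $\Gamma'$.

It follows that $\omega(c,t)$ is independent of $c$ whenever $\Gamma'C_t=\Gamma$. So at least one of the following two cases holds.

**Case 1: $\omega(c,t)$ is independent of $c$ for every $t$.** Left multiplication preserves the Gram matrix of the $u_x$. It therefore defines a faithful orthogonal representation $\pi(t)u_x=u_{tx}$ on $V$. Since $\sigma_x(tx)=t^{-1}x$, equation (11) gives

$$u_{tx}+u_{t^{-1}x}=2\langle u_x,u_{tx}\rangle u_x.$$

Applying the isometry $\sigma_1$ shows that $\langle u_x,u_{tx}\rangle=\omega(x^{-1},t^{-1})$, which is independent of $x$. Hence $X+X^\top$ is scalar for every $X$ in the real algebra $\mathcal A$ spanned by $\pi(\Gamma)$.

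This algebra is closed under transposition. For nonzero $X\in\mathcal A$, the symmetric element $X^\top X$ is therefore a positive scalar, so $X$ is invertible in $\mathcal A$. By Frobenius's theorem, a finite-dimensional associative real division algebra is $\mathbb R$, $\mathbb C$ or the quaternions. Elements of finite order have unit norm, so $\Gamma$ embeds in $SU(2)$.

**Case 2: $H=\Gamma'C_t\ne\Gamma$ for some $t$ with $\operatorname{ord}(t)\notin\{1,2,3,4,6\}$.** We count as in the classical classification of finite rotation groups. The subgroup $H$ is normal, and $[C_t:Z]\ge4$. By (12), the conjugates of $C_t$ cover at least $3|\Gamma|/8$ elements of $H\setminus Z$. Hence $H$ has index two.

Take $s\notin H$. The group $C_s\cap H$ contains $Z$ and has index two in $C_s$, so $[C_s:Z]$ is even. Suppose that $[C_s:Z]\ge4$. Then at least a quarter of $C_s$ lies in $H\setminus Z$. No conjugate of $C_s$ is contained in $H$, so none is a conjugate of $C_t$. By (12), these conjugates cover at least $|\Gamma|/8$ further elements of $H\setminus Z$. This is impossible, since $|H\setminus Z|<|\Gamma|/2$.

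Thus $[C_s:Z]=2$, and every $s\notin H$ squares to the unique involution of $\Gamma$. For $h\in H$, the identity $(sh)^2=s^2$ gives $s^{-1}hs=h^{-1}$. So $H$ is abelian, which forces $H=C_t$. Sending a generator of $H$ to $e^{2\pi\mathbf i/|H|}$ and $s$ to $\mathbf j$ embeds $\Gamma$ in the unit quaternions. ∎
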